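# Polynomial-time computation of proximal points for a class of nonconvex nonsmooth symmetric functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Splitting methods need one term of the objective to be "simple", meaning that its proximal points can be found. We prove that a large class of nonconvex, nonseparable and possibly non-Lipschitz functions is simple in the sense of polynomial time. Let $f(x)=\psi(\sum_i\phi(x_i))$, where $\phi:\mathbb R\to\mathbb R^m$ is fixed and both $\phi$ and $\psi$ are continuous and semialgebraic. The proximal subproblem of $f$ over a cube can be solved globally, to accuracy $\epsilon$ in objective value, in time polynomial in the length of the data and $\log(1/\epsilon)$. The same method gives polynomial-time approximate projections onto the $l_q$ ball, for each fixed rational $q\in(0,1)$, and onto sets defined by nonstrict symmetric polynomial inequalities of fixed degree. The $l_q$ quasi-norm has at most two proximal points up to symmetry, and we locate them with $O(n\log(n/\epsilon))$ scalar operations in a real-number model. Its proximal subproblem becomes NP-hard for diagonal metrics, even those arbitrarily close to the Euclidean one.

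**Keywords:** Proximal point; Nonconvex projection; $l_q$ quasi-norm; Symmetric semialgebraic set; Polynomial time

## 1 Introduction

This paper concerns the global solution of the proximal subproblem

$$\min_x\Bigl\{F(x):=f(x)+\tfrac12\|x-y\|^2\Bigr\},\qquad f(x)=\psi(\Phi(x)),\quad \Phi(x):=\sum_{i=1}^n\phi(x_i),\tag{1}$$

where $y\in\mathbb R^n$, $\phi:\mathbb R\to\mathbb R^m$ and $\psi:\mathbb R^m\to(-\infty,\infty]$. The map $\phi$ is fixed, while $n$ is arbitrary. No convexity or differentiability is assumed, and a proximal parameter can be absorbed into $\psi$. The following examples indicate the scope of (1).

*Example* 1 (A nonconvex sparsity constraint) Let $0<q<1$ and $\|x\|_q=(\sum_i|x_i|^q)^{1/q}$. Take $\phi(t)=|t|^q$, and let $\psi$ be the indicator function of $(-\infty,1]$. Then (1) is the projection onto the unit $l_q$ ball.

*Example* 2 (A nonseparable regularizer) Consider

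$$\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-b\|^2+\lambda\|x\|_q.\tag{2}$$

Linearizing the first term and adding a proximal term gives (1), with $\phi(t)=|t|^q$ and $\psi$ a multiple of $|s|^{1/q}$. Differences such as $\|x\|_q-\|x\|_p$ are covered with $m=2$.

*Example* 3 (Symmetric polynomials) A symmetric polynomial of degree at most $d$ is a polynomial in the first $d$ power sums. Hence $\phi(t)=(t,\dots,t^d)$ covers all such polynomials, and the indicator functions of the sets they define.

Subproblems of this kind underlie alternating linearization. Kiwiel [2] treats the sum of two convex functions, one of which is easy to minimize after adding a separable convex quadratic. Tang, Lv and Jian [1] allow the other function to be lower-$C^2$, using the local convexification of Hare and Sagastizábal [3]. Problem (2) is one of the motivating examples in [1], but their convergence theory does not cover its sparse solutions. Indeed, for $n\ge2$ the quasi-norm is not locally Lipschitz at any point with a zero entry, so no quadratic makes it convex there. The methods of Li et al. [4] and Attouch et al. [5] access a nonconvex term through its proximal points instead. This leaves the question of which nonconvex functions are simple.

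The known answers concern particular structures. The separable function $\|x\|_q^q$ reduces to scalar problems [6]. Formulas or finite procedures are available for $l_1-l_2$ [7], for $l_1/l_2$ [8], and for sparsity combined with symmetry [9]; sorted nonconvex penalties are studied in [10]. For the $l_q$ ball, Bahmani and Raj [11] analyze projected gradient descent assuming exact projections. The projection method of Yang et al. [12] finds stationary points, and the dual method of Won et al. [13] can leave a duality gap. To our knowledge, no globally optimal method with complexity polynomial in $n$ and $\log(1/\epsilon)$ was known for this projection or for the proximal map of $\|x\|_q$.

For Example 3, the degree principle of Timofte [14] and Riener [15] reduces fully symmetric problems to points with few distinct coordinates. It does not solve (1): the vector $y$ breaks the symmetry, and all $n$ coordinates of a solution may differ.

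Our main result, Theorem 2, solves (1) over a cube to accuracy $\epsilon$ in polynomial time, for every fixed continuous semialgebraic $\phi$ and every continuous semialgebraic $\psi$. For lower semicontinuous $\psi$, it allows an additional error $\epsilon$ in the argument of $\psi$. We deduce polynomial-time approximate projections in Examples 1 and 3, for fixed rational $q$ and fixed $d$. The degree of the polynomial bound depends on $\phi$ and is large. For $\|x\|_q$ we therefore also give a bisection method with a nearly linear number of scalar operations. Finally, we prove that (2) is NP-hard for nearly scalar diagonal matrices. Thus $\|x\|_q$ is simple for the Euclidean proximal term but, unless P = NP, not for the separable quadratics allowed in [2].

Section 2 collects the facts we need from real algebraic geometry. Section 3 develops the method, and Sect. 4 proves its complexity. Section 5 treats Example 2. The norm $\|\cdot\|$ is Euclidean.

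## 2 Preliminaries

We use the following conventions and standard facts; see [17, 18].

– A set is *semialgebraic* if it is described by a Boolean combination of polynomial inequalities. All coefficients are rational in this paper. A function is semialgebraic if its graph is. Sets defined by first-order formulas, which also allow quantifiers over real variables, are semialgebraic.

– A semialgebraic function of one variable is $C^2$ outside a finite set. In a semialgebraic family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.

– Polynomials are encoded by listing all their coefficients, and rational numbers are written in binary. *Polynomial time* refers to the Turing model. The tolerance $\epsilon$ is part of the input, so the dependence on it is polynomial in $\log(1/\epsilon)$.

– A *rational function* is stored as a numerator and a denominator. It is *defined* at a point if that denominator is nonzero there.

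**Theorem 1** ([17]) *Fix the total number of real variables, free and quantified. The following tasks can be performed in polynomial time:*

(i) *convert a first-order formula into an equivalent quantifier-free formula;*

(ii) *list all sign vectors realized by a finite family of polynomials;*

(iii) *decide whether a semialgebraic set is nonempty and, if so, find a point in it with real algebraic coordinates.*

*Remark* 1 By (i), a subset of $\mathbb R$ defined in a fixed number of variables can be written in polynomial time as a union of intervals with algebraic endpoints. We use two consequences. First, if a first-order property holds for all sufficiently small $\delta>0$, we can compute a positive rational $\delta$ with this property. In particular, we can compute moduli of uniform continuity on cubes. Second, if a semialgebraic function is bounded below on a nonempty semialgebraic set, we can compute a point of the set whose value is within a given $\eta>0$ of the infimum. Both computations take polynomial time when the number of variables is fixed.

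**Assumption 1** The map $\phi:\mathbb R\to\mathbb R^m$ is fixed, continuous and semialgebraic. The input consists of $y\in\mathbb Q^n$, an integer $M\ge1$, a rational $\epsilon\in(0,1)$, and a quantifier-free formula for the epigraph of a lower semicontinuous function $\psi:\mathbb R^m\to(-\infty,\infty]$. The function $F$ is finite somewhere on $\mathcal B:=[-M,M]^n$.

We write $F^*:=\min_{\mathcal B}F$. If $f\ge0$ and $f(0)$ is finite, every unconstrained minimizer satisfies $\|x-y\|^2\le2F(0)$, so the restriction to a suitable cube loses nothing.

## 3 The method

### 3.1 Motivation and framework

There are two obstacles to solving (1). Given the multiplier of $\Phi$, each coordinate may have several stationary values, which gives exponentially many combinations. Moreover, even for one combination, the objective involves sums of $n$ algebraic functions of the multiplier. Such sums can have exponential algebraic degree, so Theorem 1 does not apply directly. We proceed in three steps.

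1. *Reduce the combinations by ordering.* The coordinates of a minimizer are ordered like those of $y$. They therefore change branch only a bounded number of times.

2. *Replace each algebraic function by rational models.* Newton's method needs only $O(\log\log(1/\epsilon))$ steps. Writing these steps out symbolically gives rational functions of degree polynomial in $\log(1/\epsilon)$.

3. *Minimize the sum of the models.* Degrees of rational functions at most add under summation. The resulting problems have polynomial size and a fixed number of variables.

The ordering argument is classical and is used, for example, in [9–11]. The doubly logarithmic cost of approximating roots is due to Renegar [16]; we prove the form needed here in Lemma 2.

Let $Z$ be a finite semialgebraic set outside which $\phi$ is $C^2$. For $\xi\in\mathbb R^m$, put $T_\xi(t):=t+\langle\xi,\phi'(t)\rangle$. For $\theta=(\alpha,\beta,\sigma,\xi)\in\mathbb R^{m+3}$ and $z\in\mathbb R$, define

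$$g(\theta,z):=\sup\Bigl(\{\alpha\}\cup\bigl\{t\notin Z:\ \alpha<t<\beta,\ \sigma(T_\xi(t)-z)\le0\bigr\}\Bigr).\tag{3}$$

This is a fixed semialgebraic function. Its values lie in $[-M,M]$ when $\theta$ belongs to $\Theta:=\{\theta:|\alpha|,|\beta|\le M\}$.

**Lemma 1** *There is an integer $K$, depending only on $\phi$, with the following property. Let $y_1<\dots<y_n$, $\bar x\in\mathcal B$ and $\eta>0$. Then there are a partition of $\{1,\dots,n\}$ into consecutive, possibly empty, blocks $I_1,\dots,I_K$ and parameters $\theta_1,\dots,\theta_K\in\Theta$ such that the point*

$$x_i=g(\theta_j,y_i),\qquad i\in I_j,\tag{4}$$

*satisfies $\|x-y\|\le\|\bar x-y\|$ and $\|\Phi(x)-\Phi(\bar x)\|\le\eta$.*

*Proof* Let $x$ minimize

$$\tfrac12\|x-y\|^2+\tfrac\rho2\|\Phi(x)-\Phi(\bar x)\|^2$$

over $\mathcal B$. Comparison with $\bar x$ gives both inequalities when $\rho$ is large. If $i<j$ and $x_i>x_j$, exchanging these coordinates preserves $\Phi$ and strictly reduces $\|x-y\|$. Hence $x_1\le\dots\le x_n$. With $\xi=\rho(\Phi(x)-\Phi(\bar x))$, differentiation in one coordinate gives

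$$T_\xi(x_i)=y_i\quad\text{whenever }x_i\notin Z\cup\{-M,M\}.\tag{5}$$

Split $[-M,M]$ into points and open intervals, where each interval avoids $Z$ and $T_\xi'$ has constant sign $-1$, $0$ or $1$ on it. By the uniform bound in Sect. 2, at most $K$ pieces are needed, with $K$ independent of $\xi$ and $M$. The indices for which $x_i$ lies in a given piece form a consecutive block.

If the piece is a point, set $\alpha=\beta$ equal to that point. If it is an interval on which $T_\xi$ is constant, then (5) shows that the block has at most one index $i$, and we set $\alpha=\beta=x_i$. Otherwise let $(\alpha,\beta)$ be the interval and $\sigma$ the sign of $T'_\xi$. By (5), the second set in (3) is then $(\alpha,x_i]$ for $z=y_i$. In every case (4) holds. □

### 3.2 Rational models of semialgebraic functions

**Lemma 2** *Fix $D\ge0$. Given an integer $N\ge1$, one can compute in time polynomial in $N$ a list $\mathcal R(D,N)$ of rational functions of $c=(c_0,\dots,c_D)$ with the following property. If $c\ne0$ and $t\in[-1,1]$ is a root of $P(u)=\sum_jc_ju^j$, then some member of the list is defined at $c$ and has value within $2^{-N}$ of $t$.*

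*Proof* We use induction on $D$, taking the empty list for $D=0$. For $D\ge1$, let $\mathcal R'$ consist of the constants $\pm1$ and the members of $\mathcal R(D-1,N+1)$ applied to the coefficients of $P'$ and of $P''$. Let $\mathcal R(D,N)$ contain $\mathcal R'$ and the results of $\lceil\log_2N\rceil$ symbolic Newton steps $u\mapsto u-P(u)/P'(u)$ from every starting expression

$$w+j2^{-i},\qquad w\in\mathcal R',\quad i,j\in\mathbb Z,\quad 1\le2^i\le2^{N+5}D^2,\quad |j|\le32D^2.\tag{6}$$

There are polynomially many starting expressions. Measure an expression by one plus the largest of the degrees and the logarithms of the coefficient $l_1$ norms of its integer numerator and denominator. A Newton step multiplies this measure by at most a constant depending on $D$. Since the number of variables is fixed, the whole list has polynomial length and is computed in polynomial time.

Now let $P\ne0$ have a root $t\in[-1,1]$; then $P'\ne0$. Let $Y$ consist of $\pm1$ and the roots in $[-1,1]$ of $P'$ and, if $P''\neq0$, of $P''$. Put $\delta=\operatorname{dist}(t,Y)\le1$. By induction, some $w\in\mathcal R'$ is defined at $c$ and satisfies $|w-t|\le\delta+2^{-N-1}$. If $\delta\le2^{-N-1}$, we are done.

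Otherwise $|w-t|\le2\delta$. Put $\gamma=4D^2/\delta$, and choose $i$ with $1/(4\gamma)<2^{-i}\le1/(2\gamma)$. One of the starting values (6) is then within $1/(2\gamma)$ of $t$.

On $(t-\delta,t+\delta)$, the function $|P'|$ is positive and monotone. Thus, if $|u-t|\le\delta/2$, we have $|P'|\le|P'(u)|$ on an interval of length $\delta/2$ with endpoint $u$. Markov's inequality for polynomials gives

$$|P''(u)|\le\gamma|P'(u)|.$$

Suppose that $e:=|u-t|\le1/(2\gamma)$. Then $|P'|\le\exp(1/2)|P'(u)|\le2|P'(u)|$ between $u$ and $t$. By Taylor's formula, the Newton step from $u$ has error at most $\gamma e^2$. All steps are therefore defined, and the error $e_k$ after $k$ steps satisfies $\gamma e_k\le2^{-2^k}$. Since $\gamma\ge1$, the final error is at most $2^{-N}$. □

**Lemma 3** *Fix a semialgebraic function $G:\mathbb R^k\to\mathbb R$, not necessarily continuous. Given $N$, one can compute in time polynomial in $N$ rational functions $R_\ell$ and quantifier-free formulas $\chi_\ell$ such that:*

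(i) *if $\chi_\ell(z)$ holds, then $R_\ell$ is defined at $z$ and $|R_\ell(z)-G(z)|\le2^{-N}$;*

(ii) *if $|G(z)|\le2^N$, then some $\chi_\ell(z)$ holds.*

*Proof* The graph of $G$ is described by the signs of fixed polynomials $P_j(z,t)$. For each $z$, the number $G(z)$ is a root of some $P_j(z,\cdot)$ that is not identically zero. Otherwise all the signs would be constant near $t=G(z)$, and the graph would contain a vertical segment.

Apply Lemma 2, with $2N$ in place of $N$, to each polynomial $t\mapsto P_j(z,2^Nt)$. Multiply the resulting functions by $2^N$ to obtain the $R_\ell$. Whenever $|G(z)|\le2^N$, one of them is defined at $z$ and within $2^{-N}$ of $G(z)$.

The set $\{(z,w,e):|w-G(z)|\le e\}$ has a fixed quantifier-free description. Substitute $w=R_\ell(z)$ and $e=2^{-N}$, clear denominators by even powers, and require the denominator of $R_\ell$ to be nonzero. This gives $\chi_\ell$. □

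We apply Lemma 3 to the $m+1$ fixed functions

$$G_0(\theta,z):=\tfrac12(g(\theta,z)-z)^2,\qquad G_r(\theta,z):=\phi_r(g(\theta,z)),\quad 1\le r\le m.\tag{7}$$

### 3.3 The algorithm

**Algorithm 1**

*Step* 0. (*Initialization*). Set $\eta=\epsilon/6$. Perturb $y$ to a rational vector with distinct entries, changing $\frac12\|x-y\|^2$ by at most $\eta$ on $\mathcal B$. Relabel the coordinates so that $y_1<\dots<y_n$. Choose $N$ of polynomial magnitude such that $nm2^{-N}\le\eta$ and $2^N$ bounds all $|\phi_r(t)|$ and $\frac12(t-y_i)^2$ for $|t|\le M$. Compute the lists of Lemma 3 for (7).

*Step* 1. (*Blocks*). Carry out Steps 2 and 3 for every partition into $K$ consecutive blocks. Write $\boldsymbol\theta=(\theta_1,\dots,\theta_K)$, and let $x(\boldsymbol\theta)$ be the point (4).

*Step* 2. (*Models*). For each $i\in I_j$, substitute $(\theta_j,y_i)$ into the lists. Enumerate the sign vectors realized by all polynomials in the resulting formulas. The part of $\Theta^K$ with a given sign vector is called a *cell*. On each nonempty cell, choose for every pair $(i,r)$ a formula that is true there. Sum the corresponding rational functions over $i$, obtaining $\widetilde E(\boldsymbol\theta)$ for $r=0$ and the components of $\widetilde\Phi(\boldsymbol\theta)$ for $r\ge1$.

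*Step* 3. (*Subproblems*). For each cell, if the problem

$$\inf\bigl\{\widetilde E(\boldsymbol\theta)+w:\ \boldsymbol\theta\text{ in the cell},\ \|s-\widetilde\Phi(\boldsymbol\theta)\|\le2\eta,\ w\ge\psi(s)\bigr\}\tag{8}$$

is feasible, find a feasible triple $(\boldsymbol\theta,s,w)$ with value within $\eta$ of the infimum.

*Step* 4. (*Output*). Select a triple of least value among all those found. Round its point $x(\boldsymbol\theta)$ to a rational point of $\mathcal B$, changing each of $\Phi$ and $\frac12\|\cdot-y\|^2$ by at most $\eta$. Restore the original labels and return this point.

*Remark* 2 The truth value of every formula is constant on a cell, so the choices in Step 2 exist by Lemma 3(ii). By Lemma 3(i), throughout the cell,

$$\bigl|\widetilde E(\boldsymbol\theta)-\tfrac12\|x(\boldsymbol\theta)-y\|^2\bigr|\le\eta,\qquad \|\widetilde\Phi(\boldsymbol\theta)-\Phi(x(\boldsymbol\theta))\|\le\eta.\tag{9}$$

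In particular, $s$ is bounded in (8). Since $\psi$ is lower semicontinuous, (8) is bounded below.

## 4 Complexity

We now prove the main result.

**Theorem 2** *Under Assumption 1, Algorithm 1 runs in polynomial time. It returns a rational point $x\in\mathcal B$ for which there exists $s\in\mathbb R^m$ with*

$$\|s-\Phi(x)\|\le\epsilon,\qquad \psi(s)+\tfrac12\|x-y\|^2\le F^*+\epsilon.\tag{10}$$

*If $\psi$ is real-valued and continuous, a rational $x\in\mathcal B$ with $F(x)\le F^*+\epsilon$ can be computed in polynomial time.*

*Proof* There are at most $(n+1)^K$ partitions. For each one, Step 2 involves polynomially many polynomials of polynomial length in $K(m+3)$ variables. Theorem 1 therefore lists the cells in polynomial time.

Form each sum in Step 2 over the product of its $n$ denominators. Degrees and coefficient lengths remain polynomial, and so does the number of monomials, because the number of variables is fixed. Thus (8) has polynomial length and $K(m+3)+m+1$ variables, and Remark 1 applies. In Step 4, the precision needed for each coordinate is computed from the modulus of continuity of $\phi$. The coordinate is then found by bisection, using Theorem 1 for each comparison. The total time is polynomial.

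Let $\bar x$ minimize the original objective over $\mathcal B$. After Step 0, its objective value is at most $F^*+\eta$. Take the partition and parameters given by Lemma 1, and set $s=\Phi(\bar x)$ and $w=\psi(s)$. By (9), this triple is feasible in one of the problems (8), with value at most $F^*+2\eta$.

The selected triple therefore has value at most $F^*+3\eta$. By (9) again, it satisfies

$$\|s-\Phi(x(\boldsymbol\theta))\|\le3\eta,\qquad \psi(s)+\tfrac12\|x(\boldsymbol\theta)-y\|^2\le F^*+4\eta.$$

Rounding adds at most $\eta$ to each bound, and restoring the original $y$ adds at most $\eta$ to the second. This proves (10).

If $\psi$ is continuous, take a cube in $\mathbb R^m$ containing the unit neighborhood of $\Phi(\mathcal B)$. By Remark 1, compute a positive $\epsilon'\le\epsilon/2$ such that $|\psi(s)-\psi(s')|\le\epsilon/2$ on this cube whenever $\|s-s'\|\le\epsilon'$. Running the algorithm with $\epsilon'$ proves the last assertion. □

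For an indicator function, (10) only bounds the residual of the constraint. In Examples 1 and 3 we can strengthen this to a geometric guarantee.

**Corollary 1** *Fix a rational $q\in(0,1)$. Given rational $y\in\mathbb R^n$, $R>0$ and $\epsilon\in(0,1)$, let $C=\{x:\|x\|_q\le R\}$. A rational point $x\in C$ with $\|x-y\|\le\operatorname{dist}(y,C)+\epsilon$ can be computed in polynomial time.*

*Proof* By scaling, assume $R=1$. Theorem 2, with $M=1$ and tolerance $\eta$, gives $x'\in[-1,1]^n$ such that $\sum_i|x_i'|^q\le1+\eta$ and $\|x'-y\|\le\operatorname{dist}(y,C)+\sqrt{2\eta}$. The point $x=(1+\eta)^{-\lceil1/q\rceil}x'$ lies in $C$, and $\|x-x'\|\le\lceil1/q\rceil\eta\sqrt n$. It suffices to take $\eta=\epsilon^2/(8n\lceil1/q\rceil)$. □

**Theorem 3** *Fix $d\ge2$, and let $\phi(t)=(t,\dots,t^d)$. Let $Q\subset\mathbb R^d$ be a closed set given by a quantifier-free formula, and suppose that $C=\{x\in\mathbb R^n:\Phi(x)\in Q\}$ is nonempty. Given $Q$, $y\in\mathbb Q^n$ and a rational $\epsilon\in(0,1)$, one can compute in polynomial time a rational $x$ with*

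$$\operatorname{dist}(x,C)\le\epsilon,\qquad \bigl|\,\|x-y\|-\operatorname{dist}(y,C)\bigr|\le\epsilon.$$

*In particular, this applies to every nonempty set defined by finitely many nonstrict inequalities in symmetric polynomials of degree at most $d$.*

*Proof* For nonnegative integers $\nu_1,\dots,\nu_d$ with sum $n$, define $\Phi_\nu(t)=\sum_j\nu_j\phi(t_j)$ on $\mathbb R^d$. There are at most $(n+1)^d$ such maps.

We first recall why the degree principle [14, 15] holds. A nonempty fiber of $\Phi$ is compact, since $d\ge2$. At a maximizer of $\sum_ix_i^{d+1}$ on the fiber, the Fritz John conditions make all coordinates roots of one nonzero polynomial of degree at most $d$. Hence some $\Phi_\nu^{-1}(Q)$ is nonempty. Theorem 1 gives a point of $C$, and thus an integer $M$ of polynomial length such that $\mathcal B$ contains every point of $C$ nearest to $y$.

Since $Q$ is closed, compactness shows that the following holds for all small $\eta_0>0$: for every $\nu$ and every $t\in[-M,M]^d$,

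$$\operatorname{dist}(\Phi_\nu(t),Q)\le\eta_0\quad\Longrightarrow\quad \operatorname{dist}(t,\Phi_\nu^{-1}(Q))\le\frac{\epsilon}{2n}.\tag{11}$$

For each $\nu$, this is a first-order property in a fixed number of variables. We can therefore compute such an $\eta_0$ by Remark 1.

The number $L=nd^2M^{d-1}$ is a Lipschitz constant of $\Phi$ on $\mathcal B$ for the maximum norm. Put $\delta=\min\{\eta_0/(2L),\epsilon/(2n)\}$. Apply Theorem 2 to the indicator function of $Q$, with tolerance

$$\eta=\min\bigl\{\eta_0/2,\ \epsilon^2/2,\ (\delta/(2M))^{c}\bigr\},$$

where $c$ is a large integer depending only on $d$. We obtain $x$ and $s\in Q$ with $\|\Phi(x)-s\|\le\eta$ and $\|x-y\|\le\operatorname{dist}(y,C)+\epsilon$. It remains to prove $\operatorname{dist}(x,C)\le\epsilon$, which also gives the lower bound on $\|x-y\|$.

Choose a maximal set of coordinate values of $x$ that are pairwise at least $\delta$ apart. Suppose first that it has at most $d$ elements. Move every coordinate to the nearest selected value. The new point has at most $d$ distinct coordinates, and its image under $\Phi$ is within $\eta+L\delta\le\eta_0$ of $Q$. By (11),

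$$\operatorname{dist}(x,C)\le\sqrt n\,\bigl(\delta+\epsilon/(2n)\bigr)\le\epsilon.$$

Otherwise, regard $\Phi$ as a function of $d$ selected coordinates, keeping the others fixed. Its Jacobian is a Vandermonde matrix with rows multiplied by $1,\dots,d$, so its determinant has modulus at least $\delta^{d(d-1)/2}$. Hence there is $c'=c'(d)$ such that $H=(2M/\delta)^{c'}$ bounds both the norm of the inverse Jacobian at $x$ and the Lipschitz constant of the Jacobian on the unit ball about $x$.

If $4H^3\eta\le1$, the Newton map for $\Phi=s$, with the Jacobian frozen at $x$, is a contraction of the ball of radius $2H\eta$ into itself. For large $c$, this condition holds and $2H\eta\le\delta$. The fixed point lies in $C$ and is within $\delta\le\epsilon$ of $x$. □

## 5 The $l_q$ regularization problem

Throughout this section, $0<q<1$, $a:=1-q$ and $\lambda>0$.

### 5.1 The Euclidean proximal subproblem

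Let $f=\lambda\|\cdot\|_q$ in (1). After changing signs, sorting and deleting zero entries, assume $y_1\ge\dots\ge y_n>0$. Every proximal point is nonnegative. By the exchange argument of Lemma 1, it becomes nonincreasing after permuting coordinates with equal $y_i$. We call such a proximal point *ordered*.

The function $t\mapsto(y_i-t)t^a$ increases on $[0,c_i]$, where $c_i:=ay_i/(1+a)$, to a maximum $\bar\mu_i$, and decreases thereafter. For $0\le\mu\le\bar\mu_i$, let $X_i(\mu)$ be the root in $[c_i,y_i]$ of

$$(y_i-t)t^a=\mu.\tag{12}$$

For $1\le k\le n$ and $0<t\le y_k$, put $\mu=(y_k-t)t^a$ and

$$x^k(t):=(X_1(\mu),\dots,X_{k-1}(\mu),t,0,\dots,0),\qquad \Lambda_k(t):=\mu\,\|x^k(t)\|_q^{-a}.$$

At a positive root $x_i$ of (12), the number $D_i:=1-a\mu x_i^{-1-a}$ has the sign of $x_i-c_i$. For $t<c_k$ and $x=x^k(t)$, we have $D_k<0$ and $D_i>0$ for $i<k$. In this range define

$$W_k(t):=\sum_{i\le k}x_i^q/D_i.$$

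**Lemma 4** *There is $\hat t_k\in[0,c_k]$ such that $W_k>0$ on $(0,\hat t_k)$ and $W_k<0$ on $(\hat t_k,c_k)$. The function $\Lambda_k$ is strictly decreasing for $t\ge\hat t_k$.*

*Proof* On $(0,c_k)$, use the increasing parameter $\tau=\log\mu$, and denote its derivatives by dots. Put $r_i=1/D_i-1$ and $\kappa=1+1/a>2$. Then $r_k<-1$, and $r_i>0$ for $i<k$. Differentiating (12) gives

$$\frac{\dot x_i}{x_i}=-\frac{r_i}{a},\qquad \dot r_i=P(r_i),\quad\text{where }P(r):=r(1+r)(1+\kappa r).\tag{13}$$

Continue each root along its branch until $\mu$ reaches $\bar\mu_i$. Then $r_i\to+\infty$ for $i<k$, while $r_k\to-\infty$. Since $\bar\mu_i\ge\bar\mu_k$,

$$\int_{r_i}^\infty\frac{dr}{P(r)}=\log\frac{\bar\mu_i}{\mu}\ge\log\frac{\bar\mu_k}{\mu}=\int_{-\infty}^{r_k}\frac{dr}{|P(r)|}.$$

For $r>1-1/\kappa$, we have

$$|P(-1/\kappa-r)|=r(1+\kappa r)(r-1+1/\kappa)<P(r).$$

The last integral therefore exceeds $\int_{-1/\kappa-r_k}^\infty dr/P(r)$. It follows that $r_i+r_k<-1/\kappa$.

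Let $V_i=x_i^q/|D_i|$. By (13), $\dot V_i/V_i=\kappa r_i^2+(3-\kappa)r_i$. Hence, for $i<k$,

$$\frac{d}{d\tau}\log\frac{V_i}{V_k}=(r_i-r_k)\bigl(\kappa(r_i+r_k)+3-\kappa\bigr)<(r_i-r_k)(2-\kappa)<0.$$

Thus $W_k/V_k=\sum_{i<k}V_i/V_k-1$ is strictly decreasing if $k\ge2$, and equals $-1$ if $k=1$. This proves the first assertion.

Equation (13) also gives $\dot\Lambda_k/\Lambda_k=W_k/\sum_ix_i^q$, so $\Lambda_k$ decreases strictly between $\hat t_k$ and $c_k$. On $[c_k,y_k]$, the number $\mu$ decreases strictly and the nonzero coordinates increase. So $\Lambda_k$ decreases strictly there as well. □

The first part of the next proof parallels the necessary conditions for the $l_q$ ball in [11].

**Lemma 5** *An ordered proximal point with exactly $k\ge1$ nonzero entries equals $x^k(t)$, where $t\ge\hat t_k$ and $\Lambda_k(t)=\lambda$. In particular, there is at most one such point.*

*Proof* Put $S=\sum_ix_i^q$ and $\mu=\lambda\|x\|_q^a$. Stationarity on the support gives (12) for $x_1,\dots,x_k$. The Hessian in these coordinates is

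$$\operatorname{diag}(D_1,\dots,D_k)+\frac{a\mu}{S}pp^T,\qquad p_i=x_i^{-a},$$

and it is positive semidefinite. Since the second term has rank one, at most one $D_i$ is negative. As $D_1\ge\dots\ge D_k$, we obtain $x=x^k(t)$ with $t=x_k$ and $\Lambda_k(t)=\lambda$.

If $t<c_k$, the determinant of the Hessian is $D_1\cdots D_kW_k(t)/S$. It is nonnegative only if $W_k(t)\le0$. Thus $t\ge\hat t_k$ in all cases, and uniqueness follows from Lemma 4. □

To locate the support size, define

$$\mu_k:=(y_k-2c_k)(2c_k)^a,\qquad z^k:=x^k(2c_k),\qquad \lambda_k:=\Lambda_k(2c_k).$$

The numbers $\mu_k$ are nonincreasing, and the vectors $z^k$ increase coordinatewise. Hence $\lambda_1\ge\dots\ge\lambda_n$.

**Lemma 6** *Every proximal point has at most $k$ nonzero entries if $\lambda\ge\lambda_k$, and at least $k$ if $\lambda\le\lambda_k$.*

*Proof* In the variables $u_i=x_i^q$, with $S=\sum_iu_i$, the objective is $\sum_ie_i(u_i)+\Psi(S)$, where

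$$e_i(u)=\tfrac12(y_i-u^{1/q})^2+\mu_ku/q,\qquad \Psi(S)=\lambda S^{1/q}-\mu_kS/q.$$

Since $qe_i'(t^q)=\mu_k-(y_i-t)t^a$, the function $e_i$ is strictly convex on $[c_i^q,\infty)$. Moreover,

$$e_i(t^q)-e_i(0)=\frac{t^q}{q}\Bigl(\mu_k-q\bigl(y_it^a-\tfrac12t^{1+a}\bigr)\Bigr),$$

and $q(y_it^a-\frac12t^{1+a})$ attains its maximum $\mu_i$ at $t=2c_i$. It follows that $e_i$ is minimized at $0$ for $i>k$, and at $X_i(\mu_k)^q$ for $i\le k$. Thus $v_i:=(z_i^k)^q$ minimizes $e_i$ for every $i$. The function $\Psi$ is strictly convex, and its derivative at $\bar S:=\sum_iv_i$ has the sign of $\lambda-\lambda_k$.

Let $u$ correspond to an ordered proximal point that contradicts the lemma.

Suppose that $\lambda\ge\lambda_k$ and $u_{k+1}>0$. Then $S\le\bar S$, since otherwise $v$ has a smaller objective value. Put $u'=\min\{u,v\}$, coordinatewise; its sum is less than $S$. If $u'_i\ne v_i$, then $i\le k$, so $u_i,v_i\ge c_i^q$ by Lemma 5.

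Suppose instead that $\lambda\le\lambda_k$ and $u_k=0$. Then $S\ge\bar S$, for the same reason. Put $u'=\max\{u,v\}$; its sum exceeds $S$. If $u'_i\ne v_i$, then $i<k$ and $u_i>v_i\ge c_i^q$.

In either case $u'\ne v$, and some $u''=v+\vartheta(u'-v)$ with $0\le\vartheta<1$ has sum $S$. If $u'_i=v_i$, then $e_i(u''_i)\le e_i(u_i)$. Otherwise $u'_i=u_i$, and strict convexity gives $e_i(u''_i)<e_i(u_i)$. This contradicts the optimality of $u$. □

In the next theorem, a *scalar operation* is an exact real arithmetic operation, comparison, power, or evaluation of some $X_i$. The last is the scalar root computation that also occurs in the proximal map of $\|x\|_q^q$.

**Theorem 4** *Let $0<q<1$, $\lambda>0$, $y_1\ge\dots\ge y_n>0$ and $0<\epsilon\le1/2$. The function $\lambda\|\cdot\|_q$ has at most two ordered proximal points at $y$. With $O(n\log(n/\epsilon))$ scalar operations, one can compute two vectors such that every ordered proximal point is within $\epsilon y_1$ of one of them in the maximum norm. The implied constant depends only on $q$.*

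*Proof* By binary search, find the least $k$ with $\lambda_k\le\lambda$, taking $k=n$ if there is none. By Lemma 6, the support size is $k-1$ or $k$. Size zero corresponds to $x=0$, and Lemma 5 gives at most one point of each positive size.

For each positive $j\in\{k-1,k\}$, bisect $[0,y_j]$. At a midpoint $t$, keep the right half exactly when

$$\bigl(t<c_j\text{ and }W_j(t)>0\bigr)\quad\text{or}\quad\Lambda_j(t)>\lambda.$$

If $x^j(t^*)$ is an ordered proximal point, Lemmas 4 and 5 show that this test is equivalent to $t<t^*$. Each test takes $O(n)$ scalar operations.

By homogeneity, assume $y_1=1$. Then $|\mu(t)-\mu(t')|\le2|t-t'|^a$. The function $X_1$ is Hölder continuous with exponent $1/2$, because the maximum in (12) is nondegenerate. Since $X_i(\mu)=y_iX_1(\mu/y_i^{1+a})$ and $1+a<2$, the same Hölder constant works for all $i$. Hence $O(\log(1/\epsilon))$ bisections suffice. □

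*Remark* 3 For rational $q$, the exact proximal gradient method for (2), with a constant step smaller than $1/\|A\|^2$, converges to a stationary point in the sense of the limiting subdifferential. This follows from [5], since the objective is coercive and semialgebraic. Theorems 2 and 4 approximate the subproblem that this method requires.

### 5.2 Diagonal metrics

Least squares with the separable penalty $\|x\|_q^q$ is NP-hard for general matrices [19], but splits into scalar problems for diagonal ones. For the quasi-norm, diagonal matrices are already hard. The reduction is in the spirit of those for knapsack problems with S-shaped returns [20].

**Theorem 5** *Fix a rational $q\in(0,1)$ and $\delta>0$. Given rational $A,b,\lambda$ and $\epsilon>0$, it is NP-hard to compute the optimal value of* (2) *within $\epsilon$, even when $A$ is positive diagonal with condition number at most $1+\delta$.*

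*Proof* We reduce from Subset Sum, with positive integer weights $w_1,\dots,w_n$ and target $T$. We may assume that the ratios of the weights are as close to one as required. Indeed, for a large integer $B>T+\sum_iw_i$, replace each $w_i$ by $B+w_i$, add $n$ weights equal to $B$, and use the target $nB+T$. This gives an equivalent instance, which we again denote by $w_1,\dots,w_n,T$.

Set

$$A_{ii}=w_i^{1/2-1/q},\qquad b_i=\frac{1+a}{2a}\,w_i^{1/2},\qquad \lambda=\frac{q}{2a}\,T^{1-1/q}.$$

For large $B$, the condition number of $A$ is at most $1+\delta/2$. It suffices to minimize over $x\ge0$. With $u_i=x_i^q$ and $S=\sum_iu_i$, the objective equals

$$\frac{\|b\|^2-T}{2}+\frac1{2a}\Bigl(\sum_iw_i\,\omega(u_i/w_i)+T\,\zeta(S/T)\Bigr),\tag{14}$$

where

$$\omega(z)=az^{2/q}-(1+a)z^{1/q}+z,\qquad \zeta(z)=qz^{1/q}-z+a.$$

Writing $t=z^{1/q}$ gives $\omega(z)=z\,(at^{1+a}-(1+a)t^a+1)$. The second factor is nonnegative and vanishes only at $t=1$, to exactly second order. Also, $\omega(z)/z\to1$ as $z\downarrow0$, and $\omega(z)/z^2\to\infty$ as $z\to\infty$. The function $\zeta$ is strictly convex, with $\zeta(1)=\zeta'(1)=0<\zeta''(1)$. Consequently, for some rational $c>0$ depending only on $q$ and all $z\ge0$,

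$$\omega(z)\ge c\operatorname{dist}(z,\{0,1\})^2,\qquad \zeta(z)\ge c\min\{|z-1|,1\}^2.$$

If a subset has sum $T$, the bracket in (14) has minimum zero. Suppose that no subset does, and let $\bar u_i\in\{0,w_i\}$ be nearest to $u_i$. Then

$$1\le\Bigl|\sum_i\bar u_i-T\Bigr|\le\sum_i|u_i-\bar u_i|+|S-T|.$$

One of these $n+1$ terms is at least $1/(n+1)$. The bracket is therefore at least $c/((n+1)^2\max\{T,w_1,\dots,w_n\})$.

The constant term in (14) is rational, and the gap between the two cases has polynomial bit length. For any positive diagonal data, all minimizers satisfy $0\le x_i\le b_i/A_{ii}$. Rounding $A$, $b$ and $\lambda$ to polynomially many bits therefore changes the optimal value by less than a quarter of the gap, and keeps the condition number below $1+\delta$. Computing the optimal value of the rounded problem within a quarter of the gap decides Subset Sum. □
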